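# Sharp Integrality Gaps for Fair Wasserstein Pre-processing

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighting a training set is a simple way to reduce disparities between groups. Integer weights are especially convenient, since they only duplicate or delete samples. The main theorem of FairWASP (Xiong et al. 2024a) states that, under demographic parity constraints, integer weights attain the same Wasserstein cost as real weights, provided that a Lagrangian subproblem has a unique minimizer. We remove this hypothesis and determine what integrality costs. For every dataset of size $n$ we prove an explicit $O(1/n)$ bound on the gap, which is tight in the worst case and vanishes under the hypothesis. Our main result goes below $1/n$ for i.i.d. data. We attach an index $r\ge1$ to the optimal transport plan. For almost every label distribution and every nondegenerate model of finite index, we prove that the gap is $n^{-1-1/(2r+1)+o(1)}$. In particular, the uniqueness hypothesis fails there with probability tending to one. For binary outcomes, a rational tolerance and a plan that links all group–label pairs, the gap is $n^{-4/3+o(1)}$. We give a rounding method that attains these rates and show that no local rounding does.

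## 1 Introduction

A dataset is often prepared once and then used to train many models. Pre-processing methods for fair machine learning address this situation by removing disparities from the data before any model is chosen. Reweighting methods do so without editing any record.

FairWASP (Xiong et al. 2024a) chooses the weights that satisfy demographic parity and keep the data closest to the original in Wasserstein distance. Its main theorem says that the optimal weights can be taken to be integers. The theorem assumes that, at the optimal multiplier, no sample is tied between two destinations. The authors support this assumption by noting that ties occur only on a null set. However, the optimal multiplier depends on the data. It optimizes a piecewise linear function, and the kinks of that function are ties. It is therefore natural to ask how good integer weights are without the assumption.

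**Contributions.** We study the *gap*, the difference between the best Wasserstein costs of fair integer weights and fair real weights. The fairness constraints always hold exactly.

1. We bound the gap for every dataset (Theorem 1). The FairWASP theorem is the case in which our bound is zero. The worst-case dependence on $n$, the tolerance and the number of groups is optimal.
2. For i.i.d. data we prove the upper bound $n^{-1-1/(2r+1)+o(1)}$, with no uniqueness assumption. For nondegenerate distributions we prove a matching lower bound (Theorem 5).
3. We give a rounding method that attains this rate (Section 5). The optimal integer and real weights are at $\ell_1$ distance $n^{r/(2r+1)+o(1)}$, and any rounding that changes only $n^{o(1)}$ weight loses at least $n^{-1-o(1)}$.
4. We compute the rate when the plan links all group–label pairs (Theorem 6). For binary outcomes the exponent is then $4/3$ or $6/5$.

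Complete proofs are in the Supplementary Materials.

## 2 Background

**Setup.** The data are $Z_i=(D_i,X_i,Y_i)$, $i\in[n]$, with group $D_i\in\mathcal D$ and label $Y_i\in\mathcal Y$. Both sets are finite and have at least two elements. A *cell* is an element of $\mathcal C=\mathcal D\times\mathcal Y$, and every cell is assumed to contain a sample. The empirical label distribution is $\hat p$. Weights are vectors $\theta\ge0$ with $\sum_i\theta_i=n$. Their cost is the optimal transport cost
$$\mathcal W_c\Big(\tfrac1n\textstyle\sum_i\theta_i\delta_{Z_i},\ \tfrac1n\sum_i\delta_{Z_i}\Big),\qquad 0\le c\le\Delta .$$
We write $|\cdot|$ for the Euclidean norm, and "w.h.p." for "with probability tending to one". Constants in asymptotic statements may depend on everything except $n$ and the sample.

**Demographic Parity.** Fix $\epsilon>0$ and put $\rho=1+\epsilon$. For $N\in\mathbb R^{\mathcal C}$ let $N_d=\sum_yN_{dy}$. For a label distribution $p$ define the matrix $A(p)$ by
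$$(A(p)N)_{d,y,-}=N_{dy}-\rho^{-1}p_yN_d,\qquad (A(p)N)_{d,y,+}=\rho p_yN_d-N_{dy}.$$
We call $(y,\pm)$ the *type* of the constraint and write $\hat A=A(\hat p)$. Weights are *fair* if their cell totals satisfy $\hat AN\ge0$. These are the linear constraints of Xiong et al. (2024a), which allow a group to have weight zero.

**Integer Weights and Rounding.** Theorem 3 and Lemma 4 of Xiong et al. (2024a) give gap zero under their Assumption 1, the uniqueness hypothesis. Their later work on coresets uses real weights (Xiong et al. 2024b). Flow rounding (Bercea et al. 2019) and Shapley–Folkman rounding (most recently Maggiar and Candogan 2026) preserve the cost but violate the constraints by a bounded amount. Tightening the constraints first restores feasibility under a Slater condition, at a normalized loss of order $1/n$ (Vujanic et al. 2016).

**Random Integer Programs.** Dyer and Frieze (1989) and Borst, Dadush, and Mikulincer (2023) bound the gaps of random binary programs by repairing the relaxed solution with variables of small reduced cost. We borrow this idea and the identity (1) below. Their constraint columns are drawn independently, and their bounds are $n^{-2+o(1)}$ in our normalization. Here there are only $|\mathcal C|$ distinct columns, and the arithmetic of those columns determines the rate.

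**Diophantine Approximation.** We use the following result.

**Fact** (Aka et al. 2018, Theorems 1.2 and 1.10). *Let $\Phi$ be a polynomial map with rational coefficients from a connected open set of parameters $\vartheta$ to real matrices with $s$ columns. Let*
$$r=\max_W\frac{\dim W}{\max_\vartheta\operatorname{rank}\Phi(\vartheta)|_W}-1,$$
*where $W$ ranges over nonzero rational subspaces of $\mathbb R^s$. If $r<\infty$, then for almost every $\vartheta$ and every $r'>r$,*
$$\inf_{\psi\in\mathbb Z^s\setminus\{0\}}|\psi|^{r'}\,|\Phi(\vartheta)\psi|>0 .$$

## 3 The Optimization Problem

Let $c_{ib}$ be the least cost of moving $Z_i$ to a sample of cell $b$. Fairness depends only on cell totals, so $n$ times the optimal real cost is the value of
$$\min_{P\in\mathbb R_+^{n\times\mathcal C}}\ \sum_{i,b}c_{ib}P_{ib}\quad\text{s.t.}\quad P\mathbf 1=\mathbf 1,\quad \hat AP^\top\mathbf 1\ge0. \tag{LP}$$
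An *assignment* is a 0/1 matrix with unit row sums. Transportation polytopes with integer margins are integral. Hence restricting (LP) to assignments gives $n$ times the optimal integer cost.

Let $P^\star$ be a basic optimal solution, with cell totals $N^\star$. It splits at most $2|\mathcal C|$ samples. Sending each of them to one of its destinations gives an assignment $P^0$, whose totals are $N^0=N^\star+O(1)$.

Let $\lambda\ge0$ be an optimal multiplier and $u=\hat A^\top\lambda$. The *reduced costs* are
$$\bar c_{ib}=c_{ib}-u_b-\min_{b'}(c_{ib'}-u_{b'})\ge0 .$$
They vanish on the support of $P^\star$. By strong duality, a feasible $P$ with totals $N$ exceeds the value of (LP) by
$$\operatorname{ex}(P)=\sum_{i,b}\bar c_{ib}P_{ib}+\lambda^\top\hat AN. \tag{1}$$

**Theorem 1.** *Let $f$ be the number of groups $d$ for which $(N^\star_{dy})_y$ is not an integer vector, and let $q=\lceil\rho/(\epsilon\min_y\hat p_y)\rceil$. For every dataset,*
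$$\operatorname{gap}\le 2\Delta fq/n .$$
*If these $f$ groups all have $N^\star_d\ge q$, then $\operatorname{gap}\le\Delta f|\mathcal Y|/n$. Conversely, for $\epsilon\le1/24$ and $n\ge|\mathcal D|/\epsilon$, some dataset with binary labels, $\Delta=1$ and $\min_y\hat p_y\ge1/3$ has $\operatorname{gap}\ge(|\mathcal D|-1)/(72\epsilon n)$.*

*Proof Sketch.* We merge the light groups, then round group totals and cell totals in turn. The lower bound uses groups too small to be made fair with integer weights. ∎

Every optimal plan minimizes the Lagrangian. If that minimizer is unique, it is a 0/1 matrix, so $f=0$. Theorem 1 therefore contains the optimality theorem of FairWASP.

## 4 The Gap for Independent Samples

The two terms of (1) compete. In Step 1 we show that changing the cell totals by $M$ costs about $M^2/n$ in the first term. In Step 2 we show that such a change can reduce the second term to about $M^{-1/r}$. In Step 3 we balance the two.

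**Assumption A.** The samples are i.i.d. with label distribution $p$, and each cell $a$ has probability $\pi_a>0$. Given $a$, the law $\mu_a$ of $X$ is supported on a convex body $K_a\subset\mathbb R^m$, where its density lies between two positive constants. The cost is
$$c((a,x),(b,x'))=(\ell_{ab}^2+|x-x'|^2)^{\alpha/2},$$
with $\alpha\ge1$, $\ell_{aa}=0$, and $\ell_{ab}=\ell_{ba}>0$ for $a\ne b$.

This covers the Euclidean distance on $(D,X,Y)$ and its powers.

### Step 1: Counting Near Ties

Fix $\tau>0$. Two cells $b,b'$ are *linked* if, under $P^\star$, the samples of some cell send mass at least $\tau n$ to each of them. Let $\Lambda\subset\mathbb Z^{\mathcal C}$ be generated by the differences $e_b-e_{b'}$ of unit vectors of linked cells. Let $I$ be the set of constraints with slack below $\tau n$. We call $(I,\Lambda)$ the *pattern* of $P^\star$. It is *full* if $I\neq\emptyset$ and the rows $A_I(p)$ map the real span $\Lambda_{\mathbb R}$ onto $\mathbb R^I$.

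**Lemma 2.** *Under Assumption A there is $c_0>0$ such that w.h.p. the following hold for all choices of $P^\star$ and $\lambda$.*

*(a) Let $S\subset\mathcal C$ contain exactly one cell of some linked pair, and let $\log^2n/n\le t\le1$. At least $c_0nt$ samples are sent to $S$ by $P^0$ and have $\bar c_{ib}\le t$ for some $b\notin S$.*

*(b) Let $v\in\Lambda$ with $|v|\le M$, where $\log^2n\le M\le\sqrt n$. Some assignment with totals $N^0+v$ has total reduced cost $O(M^2/n)$.*

*Proof Sketch.* Nearest-neighbor costs are Lipschitz, so an isoperimetric inequality forces many samples to lie near each decision boundary. ∎

For a lower bound, near ties must not be too frequent. Put $c_{aa}=0$ and $c_{ab}(x)=\min_{x'\in K_b}c((a,x),(b,x'))$ for $b\ne a$. These functions are continuously differentiable.

**Assumption B.** There is a nonzero $\lambda^\circ\ge0$ with the following properties. Put $u^\circ=A(p)^\top\lambda^\circ$, and let $R_{ab}$ be the set of $x\in K_a$ at which $b$ minimizes $c_{ab}(x)-u^\circ_b$.

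1. Each nonempty $R_{ab}$ has positive volume, and $\nabla c_{ab}\ne\nabla c_{ab'}$ on $R_{ab}\cap R_{ab'}$ for $b\ne b'$.
2. The vector $\nu_b=\sum_a\pi_a\mu_a(R_{ab})$ gives every group positive weight. It satisfies $A(p)\nu\ge0$, with equality exactly on the support of $\lambda^\circ$.

These are transversality and strict complementarity for the population problem. Proposition 7 gives examples. The *population pattern* takes $I$ to be the support of $\lambda^\circ$, and links $b,b'$ when $R_{ab}$ and $R_{ab'}$ are both nonempty for some $a$.

**Lemma 3.** *Let Assumptions A and B hold with a full population pattern $(I,\Lambda)$. Then all optimal multipliers converge in probability to $\lambda^\circ$. For small $\tau$, w.h.p. $P^\star$ has pattern $(I,\Lambda)$, $\hat A_IN^\star=0$, and for every $t\ge0$ only $O(nt+\log n)$ samples have two reduced costs at most $t$.*

### Step 2: Lattice Points near the Tight Constraints

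Let $\Gamma\subset\mathbb Z^{\mathcal C}$ be a lattice, and let $\Gamma^*$ be the set of linear forms on $\Gamma_{\mathbb R}$ that are integer on $\Gamma$. Put $\mathcal N=\Gamma_{\mathbb R}\cap\ker A_I(p)$ and
$$r(I,\Gamma)=\max_W\frac{\dim W}{\dim (W|_{\mathcal N})}-1. \tag{2}$$
Here $W$ ranges over nonzero spaces spanned by elements of $\Gamma^*$, and a zero denominator gives $\infty$. The *index* of a pattern is $r(I,\Lambda)$ if the pattern is full, and $\infty$ otherwise.

If a row $(d,y,\pm)\in I$ is nonzero on $\Gamma$, the span of the forms $N_{dy}$ and $N_d$ shows that $r(I,\Gamma)\ge1$.

We call $(p,\epsilon)$ *generic* if it lies in the set $\mathcal G$ of the next lemma.

**Lemma 4.** *There is a set $\mathcal G$ that contains almost every pair $(p,\epsilon)$ and, for each rational $\epsilon>0$, contains $(p,\epsilon)$ for almost every $p$, with the following property. Let $(p,\epsilon)\in\mathcal G$, $1\le r=r(I,\Gamma)<\infty$, $0<\beta<1/(2r)$ and $\kappa>0$. Then w.h.p.:*

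*(a) For every $z\in\Gamma_{\mathbb R}$ there is $v\in\Gamma$ with $|v-z|\le n^{r\beta+\kappa}$ and $|\hat A_I(v-z)|\le n^{-\beta}$.*

*(b) There are $\psi\in\Gamma^*\setminus\{0\}$ and $\xi\in\mathbb R^I$ with $|\xi|=O(n^\beta)$ such that $|\xi^\top\hat A_Iv-\psi(v)|=O(n^{-r\beta}|v|)$ for all $v\in\Gamma_{\mathbb R}$.*

*Proof Sketch.* The Fact applies to almost every real parameter. The Lebesgue density theorem transfers it, at the scales we need, to the rational point $\hat p$. ∎

### Step 3: The Exact Exponent

Let $\theta^{\rm int}$ and $\theta^{\rm real}$ be any optimal integer and real weights.

**Theorem 5.** *Let Assumption A hold, let $(p,\epsilon)$ be generic, and fix $\kappa>0$.*

*(i) For each $\tau>0$, w.h.p., if $P^\star$ has a pattern of finite index $r$, then*
$$\operatorname{gap}\le n^{-1-\frac1{2r+1}+\kappa}.$$

*(ii) If Assumption B also holds and the population pattern has finite index $r$, then*
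$$\operatorname{gap}=n^{-1-\frac1{2r+1}+o_P(1)},\qquad \|\theta^{\rm int}-\theta^{\rm real}\|_1=n^{\frac r{2r+1}+o_P(1)} .$$

*(iii) In the setting of (ii), fix $0<\beta<1/(2r)$. W.h.p., all fair integer weights within $\ell_1$ distance $n^{r\beta-\kappa}$ of $\theta^{\rm real}$ exceed the optimal real cost by more than $n^{-1-\beta-\kappa}$.*

*Proof Sketch.* Part (i) combines Lemmas 2(b) and 4(a). For (iii) we couple $J$ datasets that differ only in samples far from every decision boundary. Lemma 4(b) shows that at most one of them admits such weights, and $J$ is arbitrary. Part (ii) follows from (i) and (iii). ∎

In the setting of (ii) the gap is positive w.h.p., so the uniqueness hypothesis of FairWASP fails w.h.p.

## 5 A Rounding Method for the Integer Problem

The proof of Theorem 5(i) shows that the following procedure attains its bound.

**Algorithm 1: Lattice Rounding**

1. Solve (LP). Obtain $N^\star$, $N^0$, the pattern $(I,\Lambda)$ and its index $r$.
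2. Find $v\in\Lambda$ of least $\ell_1$ norm with $0\le\hat A_I(N^0+v-N^\star)\le n^{-1/(2r+1)}\log n$.
3. Find a cheapest assignment with totals $N^0+v$. Move each sample to its nearest sample in the assigned cell, and return the resulting weights.

Line 2 is an integer program in $O(|\mathcal C|)$ variables. For fixed $\mathcal C$ and rational $\epsilon$, it takes time polynomial in $\log n$ (Lenstra 1983). Line 3 is a transportation problem with $|\mathcal C|$ sinks.

**Comparison with Other Guarantees.** Table 1 lists the available bounds. Theorem 5(iii) shows that the long step in line 2 is necessary.

| Method | Condition | Fairness | Loss in $\mathcal W_c$ |
|---|---|---|---|
| FairWASP | unique minimizer | exact | $0$ |
| Flow or Shapley–Folkman rounding | none | off by $O(1)$ samples | $0$ |
| Constraint tightening | Slater | exact | $O(1/n)$ |
| Theorem 1 | none | exact | $\le2\Delta fq/n$ |
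| Theorem 5(i) | A, generic, finite index | exact | $\le n^{-1-1/(2r+1)+o(1)}$ |

*Table 1: Guarantees for integer weights.*

## 6 Explicit Rates for Connected Patterns

A pattern is *connected* if its links connect all cells, so that $\Lambda=\{v\in\mathbb Z^{\mathcal C}:\sum_bv_b=0\}$. Let $I_d$ be the set of types that are tight in group $d$.

**Theorem 6.** *Let Assumptions A and B hold with a connected population pattern, and let $(p,\epsilon)$ be generic.*

*(i) If $\epsilon$ is irrational and no type is tight in every group, the index is*
$$r=\max_\Pi\ \frac1{|\Pi|-1}\sum_{B\in\Pi}\Big|\bigcap_{d\in B}I_d\Big|, \tag{3}$$
*where $\Pi$ ranges over partitions of $\mathcal D$ into at least two blocks. If some $I_d$ is empty, this equals $\max_d|I_d|$.*

*(ii) Let $|\mathcal Y|=2$. If $\epsilon$ is rational or some $I_d$ is empty, then $\operatorname{gap}=n^{-4/3+o_P(1)}$. Otherwise $\operatorname{gap}=n^{-6/5+o_P(1)}$.*

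*Proof Sketch.* For (i) we send the parameters to infinity at different speeds, which reduces (2) to a question about partitions. For rational $\epsilon$ we may have to apply Theorem 5 on a sublattice of $\Lambda$. ∎

**Proposition 7.** *Let $(p,\epsilon)$ be generic and $|\mathcal D|=2$. Assumptions A and B hold with a connected pattern for some distribution of each of the following kinds.*

1. *One group has no tight constraint. The other has tight lower bounds exactly on a prescribed nonempty set of labels of total probability at most $1/2$.*
2. *The labels are binary and both groups have a tight constraint.*

Thus the exponent $6/5$ occurs, and so does $1+1/(2r+1)$ for every positive integer $r$.

## 7 Conclusions

Integer weights are in general not exactly optimal for fair Wasserstein pre-processing. They lose order $1/n$ in the worst case. For i.i.d. data of finite index they lose polynomially less, at a rate set by the tight constraints and the links of the plan.

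Three questions remain open: (i) the exact rate for patterns of infinite index, where outside Theorem 6(ii) we have only Theorem 1; (ii) lower bounds without Assumption B, which excludes ties of positive population mass; and (iii) the removal of the factors $n^{o(1)}$.

# Supplementary Materials

## A: Proof of Theorem 1

Let $N\ge0$ be an integer vector with total $n$ and $\hat AN\ge0$. Redirecting mass $\frac12\|N-N^\star\|_1$ in $P^\star$ gives a plan with totals $N$, and some assignment with these totals is no more expensive. Hence $\operatorname{gap}\le\Delta\|N-N^\star\|_1/(2n)$.

Call an integer $s$ *usable* if the box $\prod_y[\hat p_ys/\rho,\ \rho\hat p_ys]$ contains an integer vector with sum $s$. The vector $n\hat p$ shows that $n$ is usable. Every $s\ge q$ is usable, because $s\hat p$ can be rounded, keeping its sum, with coordinate errors below $1\le s\hat p_y\epsilon/\rho$.

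Suppose first that all $f$ fractional groups have weight at least $q$. Their weights have an integer sum. Round each weight up or down, preserving this sum, and rescale the group's vector to its new weight $s$. Move each coordinate by less than one to an integer in its interval of the box. The sum now differs from $s$ by at most $|\mathcal Y|-1$. Correct it by unit steps towards an integer vector of the box with sum $s$. Each group has changed by at most $2|\mathcal Y|$ in $\ell_1$, which proves the second bound.

Now suppose that some fractional group has weight below $q$. There are two cases.

- *Some group has weight at least $q$.* Delete the fractional groups of weight below $q$ and scale that group up to compensate. This moves mass less than $fq$. It leaves at most $f$ fractional groups, all of weight at least $q$. Apply the previous argument and use $|\mathcal Y|\le q$.
- *No group has weight at least $q$.* Pool the fractional groups. Add other groups one at a time until the pooled weight is at least $q$ or equals $n$. This weight is a usable integer below $2fq$. Give it to a single group of the pool.

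In both cases the mass moved is at most $2fq$.

For the converse, use the discrete metric on distinct samples and put $k=\lfloor1/(24\epsilon)\rfloor\ge1/(48\epsilon)$. Give each of $|\mathcal D|-1$ small groups $k$ samples of each label. Fill the last group so that $\hat p_1\in[\frac12+\epsilon,\frac12+2\epsilon]$, which is possible since $n\ge|\mathcal D|/\epsilon$.

Every allowed rate of label 1 then lies strictly between $\frac12$ and $\frac12+\frac1{8k}$. A fair integer group therefore has weight $0$ or more than $4k$. So integer weights move mass at least $(|\mathcal D|-1)k$. Real weights can give every group the rate $\hat p_1$ by moving at most $4k\epsilon\le1/6$ within each small group, and the same total within the last group. Hence $n\cdot\operatorname{gap}\ge(|\mathcal D|-1)(k-\frac13)\ge(|\mathcal D|-1)/(72\epsilon)$. ∎

## B: Proofs for Section 4

We use three classical results.

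- **Isoperimetry** (Lovász and Simonovits 1990). If a convex body $K$ is partitioned into measurable sets $S_1,S_2,S_3$, then $\operatorname{vol}S_3\ge\frac{\operatorname{dist}(S_1,S_2)}{\operatorname{diam}K}\min(\operatorname{vol}S_1,\operatorname{vol}S_2)$.
- **Relative deviations** (Vapnik and Chervonenkis; see Boucheron, Bousquet, and Lugosi 2005, Section 5.1). Take $k$ i.i.d. points from $\mu$ and a class of bounded VC dimension. With probability $1-O(1/k)$, every set $Q$ in the class contains between $\frac12k\mu(Q)-O(\log k)$ and $2k\mu(Q)+O(\log k)$ points.
- **Flatness** (Khinchin 1948). A convex body that contains no lattice point has bounded width along some nonzero vector of the dual lattice. The bound depends only on the dimension.

For $b\ne a$, let $\hat c_{ab}(x)$ be the least cost from $(a,x)$ to a sample of cell $b$, and put $\hat c_{aa}=0$. These functions are $O(1)$-Lipschitz on $K_a$.

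Condition on the cells of all samples and on the positions of the samples outside cell $a$. The functions $\hat c_{ab}$ are then fixed, and the samples of cell $a$ are i.i.d. from $\mu_a$. W.h.p. there are $\Theta(n)$ of them. Boolean combinations of boundedly many sublevel sets of the functions $\hat c_{ab}-\hat c_{ab'}$ have bounded VC dimension. So the relative deviation bound applies to all these sets at once, even when their levels depend on $\lambda$.

### Proof of Lemma 2

(a) Let cell $a$ send mass at least $\tau n$ both to $S$ and to its complement. Put
$$\phi(x)=\min_{b\in S}(\hat c_{ab}(x)-u_b)-\min_{b\notin S}(\hat c_{ab}(x)-u_b).$$
A sample of cell $a$ has $\phi\le0$ if $P^0$ sends it to $S$, and $\phi\ge0$ otherwise. It suffices to count the samples sent to $S$ that have $\phi\ge-t$.

If these are at least half of the samples of cell $a$ sent to $S$, we are done. Otherwise the deviation bound shows that $\mu_a(\phi<-t)$ and $\mu_a(\phi\ge0)$ are bounded below by a positive constant. These two sets are at distance $\Omega(t)$. Isoperimetry gives $\mu_a(-t\le\phi<0)=\Omega(t)$. This set therefore contains $\Omega(nt)$ samples, and all of them are sent to $S$.

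(b) Take $t=CM/n$ with $C$ a large constant. Draw an arc $b\to b'$ if at least $c_0nt/|\mathcal C|^2$ samples sent to $b$ have $\bar c_{ib'}\le t$. By (a), a set with no outgoing arc separates no linked pair. Hence any two cells joined by a chain of links can be reached from each other.

Write $v$ as a sum of $\|v\|_1/2$ vectors $e_{b'}-e_b$, with $b,b'$ so joined. Route each along a simple path, moving one unused sample across each arc. This takes at most $|\mathcal C|\|v\|_1$ moves, so unused samples remain available when $C$ is large. Each move has reduced cost at most $t$. ∎

### Proof of Lemma 3

*Costs.* Let $\mathrm{pr}_b$ be the projection onto $K_b$, and fix a ball containing every $K_a$ in its interior. If $x'$ is a sample of cell $b$ nearest to $x$, convexity gives
$$|x'-\mathrm{pr}_bx|^2\le|x-x'|^2-|x-\mathrm{pr}_bx|^2. \tag{4}$$
The samples become dense in $K_b$, so the right side tends to zero in probability, uniformly on the ball.

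For $b\neq a$, the value and gradient of $c_{ab}$ at $x$ are those of $c((a,\cdot),(b,x''))$ with $x''=\mathrm{pr}_bx$ held fixed. Almost everywhere, those of $\hat c_{ab}$ are obtained with $x''=x'$. Hence $\hat c_{ab}-c_{ab}$ tends to zero in both the supremum norm and the Lipschitz seminorm.

*Multipliers.* By transversality, population ties form a null set. Let $b^\circ$ denote the best destination of a random sample under $u^\circ$. The dual function of (LP), divided by $n$, is concave and converges pointwise in probability to
$$\mathcal L(\lambda)=\mathbb E\min_b\big(c_{ab}(X)-(A(p)^\top\lambda)_b\big).$$
Substituting $b=b^\circ$ gives $\mathcal L(\lambda)\le\mathcal L(\lambda^\circ)-\lambda^\top A(p)\nu$. So $\lambda^\circ$ is a maximizer over $\lambda\ge0$. Any maximizer $\lambda$ is supported on $I$ and also has $b^\circ$ as a best destination almost surely.

For such a maximizer put $\omega=A(p)^\top(\lambda-\lambda^\circ)$. The continuous function
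$$\min_b(c_{ab}-u_b^\circ)-\min_b(c_{ab}-u^\circ_b-\omega_b)$$
equals $\omega_b$ almost everywhere on $R_{ab}$. It thus takes finitely many values on the connected set $K_a$, so it is constant there. Hence $\omega$ agrees on linked cells and is orthogonal to $\Lambda$. Fullness gives $\lambda=\lambda^\circ$.

Pointwise convergence of finite concave functions is locally uniform. The empirical maximizers therefore converge to $\lambda^\circ$.

*Pattern.* The reduced costs now converge uniformly to their population versions. So $P^\star$ sends mass $n\pi_a\mu_a(R_{ab})+o_P(n)$ from $a$ to $b$. This identifies the pattern for small $\tau$. The entries of $\lambda_I$ are bounded away from zero w.h.p., so complementary slackness gives $\hat A_IN^\star=0$.

*Near ties.* Cover the compact set $R_{ab}\cap R_{ab'}$ by finitely many open balls, on each of which $c_{ab}-c_{ab'}$ increases at a fixed positive rate in a fixed direction. W.h.p. $\hat c_{ab}-\hat c_{ab'}$ increases at half that rate or more.

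By compactness, for $t$ below a constant, these balls w.h.p. contain all points of $K_a$ where $b$ and $b'$ both have reduced cost at most $t$. At those points $\hat c_{ab}-\hat c_{ab'}$ lies in an interval of length $2t$. By Fubini's theorem they have measure $O(t)$, and the deviation bound gives the claim. For larger $t$ the claim is trivial. ∎

### Proof of Lemma 4

Let $\vartheta$ consist of $|\mathcal Y|-1$ coordinates of $p$, together with $\epsilon$ unless $\epsilon$ is a fixed rational. We consider only $\vartheta$ whose coordinates are algebraically independent over $\mathbb Q$. All ranks then take their generic values, so (2) does not depend on $\vartheta$.

Choose a basis $k_1,\dots,k_s$ of $\mathcal N$ with entries in $\mathbb Q[\vartheta]$. Apply the Fact to $\Phi(\vartheta)\psi=(\psi(k_i))_i$. For each rational $r'>r$, almost every $\vartheta$ then lies, for some integer $C$, in the Borel set $G_C$ on which
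$$\big|\psi|_{\mathcal N}\big|\ge|\psi|^{-r'}/C\quad\text{for all }\psi\in\Gamma^*\setminus\{0\}. \tag{5}$$

Let $\mathcal G$ consist of those parameters such that, for each of the countably many triples $(I,\Gamma,r')$, the point $p$ is a density point of $\{p':(p',\epsilon)\in G_C\}$ for some $C$. The theorems of Lebesgue and Fubini show that $\mathcal G$ has full measure in both stated senses.

The vector $\hat p$ lies on a grid of mesh $1/n$, within $O_P(n^{-1/2})$ of $p$. It takes each value with probability $O(n^{-(|\mathcal Y|-1)/2})$. In a ball of radius $O(n^{-1/2})$ about a density point, only a vanishing fraction of grid cubes miss the set. So w.h.p. there is $p'$ with $(p',\epsilon)\in G_C$ and $|p'-\hat p|=O(1/n)$. From now on $\mathcal N$ refers to $p'$.

(a) Since $r\ge1$, we have $(r+1)\beta<1$. Decrease $\kappa$ so that $(r+1)\beta+\kappa<1$, and take $r'<r+\kappa/\beta$. Put $M=n^{r\beta+\kappa}/2$ and $\eta=c_1n^{-\beta}$, with $c_1$ small. Consider the convex body in $\Gamma_{\mathbb R}$ given by
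$$z+\{k+k':\ k\in\mathcal N,\ |k|\le M,\ k'\perp\mathcal N,\ |k'|\le\eta\}.$$
By (5), its width along $\psi$ is at least $\max(\eta|\psi|,\ M|\psi|^{-r'}/C)$. If the first term is bounded, the second tends to infinity. By flatness the body contains some $v\in\Gamma$. Then
$$|\hat A_I(v-z)|\le\|A_I(p')\|\,\eta+O(M/n)\le n^{-\beta}.$$

(b) Let $W$ attain (2), and put $H=n^\beta$. There are $\Theta(H^{\dim W})$ forms in $W\cap\Gamma^*$ of norm at most $H$. Their restrictions to $\mathcal N$ lie in a ball of radius $H$ and dimension $\dim W/(r+1)$. By the pigeonhole principle, two of them have a difference $\psi\ne0$ with $|\psi|\le2H$ and $\big|\psi|_{\mathcal N}\big|=O(H^{-r})$.

The component of $\psi$ orthogonal to $\mathcal N$ equals $\xi^\top A_I(p')$ on $\Gamma_{\mathbb R}$ for some $\xi$. We can take $|\xi|=O(H)$, because the rank of $A_I$ on $\Gamma_{\mathbb R}$ is constant near $p$. Replacing $p'$ by $\hat p$ adds an error $O(H/n)=O(H^{-r})$. ∎

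### Proof of Theorem 5

For use in Theorem 6 we prove slightly more. Let $(I,\Lambda)$ be full. We allow $r=r(I,\Gamma)<\infty$ for any fixed sublattice $\Gamma\subseteq\Lambda$ with the following properties w.h.p.

- **(G1)** There are bounded $v_1\in\Lambda$ and $z_1\in\Gamma_{\mathbb R}$ with $\hat A_I(N^0+v_1+z_1)=\hat A_IN^\star$.
- **(G2)** Some $g\in\Gamma_{\mathbb R}$ has $A_I(p)g>0$ in every coordinate.
- **(G3)** Every $v\in\Lambda$ with $|\hat A_Iv|$ below a fixed positive constant lies in $\Gamma$.

Fullness gives all three for $\Gamma=\Lambda$. Property (G2) implies $r\ge1$.

**Part (i).** There are finitely many patterns, so we fix one. The plan $P_{i,(d,y)}=\hat p_y/|\mathcal D|$ has slack $\Omega(n)$ in every constraint and excess at most $n\Delta$. By (1), $|\lambda|=O(1)$.

Let $\beta=1/(2r+1)$ and let $\kappa$ be small. Scale $g$ so that $\hat A_Ig\ge\mathbf 1$ w.h.p. Apply Lemma 4(a) to $z=z_1+n^{-\beta}g$, and add $v_1$ to the result. We obtain $v\in\Lambda$ with
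$$|v|=O(n^{r\beta+\kappa}),\qquad 0\le\hat A_I(N^0+v-N^\star)\le O(n^{-\beta}).$$
The constraints outside $I$ have slack at least $\tau n$ at $N^\star$, so $N^0+v$ satisfies all constraints.

The multiplier is supported on $I$, and $\lambda^\top\hat AN^\star=0$. By Lemma 2(b) and (1), some assignment with totals $N^0+v$ has excess
$$O(n^{2r\beta+2\kappa-1}+n^{-\beta})=O(n^{-\beta+2\kappa}).$$
Divide by $n$ and note that $\kappa$ is arbitrary.

**Part (iii).** We may assume $\kappa<r\beta$. Call a dataset *lucky* if it has a feasible assignment with excess at most $n^{-\beta-\kappa}$ whose totals satisfy $|N-N^\star|\le2n^{r\beta-\kappa}$. By Lemma 3 with $t=0$, all optimal solutions of (LP) agree outside $O(\log n)$ samples. It thus suffices to show that $\Pr(\text{lucky})\to0$.

*Flexible and inert samples.* Let $\mathcal T_\delta$ be the union over $a$ of the points of $K_a$ at which two population reduced costs of cell $a$ are at most $\delta$. As $\delta\downarrow0$, these compact sets decrease to the null set $\mathcal T_0$. Projections are Lipschitz, so $\mathrm{pr}_a(\mathcal T_0)$ is compact and null.

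Each nonempty $R_{ab}$ therefore contains a closed ball $B_{ab}$ disjoint from $\mathrm{pr}_a(\mathcal T_0)$. Fix $\delta>0$ so small that:

- each $B_{ab}$ is disjoint from $\mathrm{pr}_a(\mathcal T_\delta)$;
- whenever $R_{ab}=\emptyset$, the population reduced cost of $b$ exceeds $\delta$ on $K_a$.

A sample of cell $a$ is *flexible* if two of its population reduced costs are at most $\delta$. It is *inert* if it lies in $\bigcup_bB_{ab}$. No sample is both. W.h.p. the following hold.

- **(F1)** The nearest neighbors of a flexible sample in the other cells are not inert. This follows from (4).
- **(F2)** A plan that uses only reduced costs at most $\delta/2$ sends every non-flexible sample to $b^\circ$. It sends cell $a$ only to cells $b$ with $R_{ab}\ne\emptyset$.

*The shift.* Fix an integer $J\ge2$, and take $\psi,\xi$ from Lemma 4(b). Some vector $k$ of a fixed basis of $\Gamma$ has $|\psi(k)|\ge1$, and hence $|\xi^\top\hat A_Ik|\ge1/2$. So a bounded multiple $z$ of $k$ has $\xi^\top\hat A_Iz=1/J$. Apply Lemma 4(a) to $z$ with an exponent $\beta'\in(\beta,1/(2r))$. This gives $w\in\Gamma$, depending only on $\hat p$, with
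$$|w|=o(\sqrt n),\qquad|\hat A_Iw|=O(1),\qquad\xi^\top\hat A_Iw=1/J+o(1). \tag{6}$$

*The coupling.* Condition on the cell of each sample, on which samples are inert, and on the positions of all other samples. This fixes $\hat p$ and $w$. Let $T^a_b$ count the samples of cell $a$ in $B_{ab}$, and put $T=\sum_aT^a$. The vectors $T^a$ are independent multinomials with fixed positive probabilities and, w.h.p., $\Theta(n)$ trials.

Translating such a multinomial by $e_b-e_{b'}$ changes its law by $O(n^{-1/2})$ in total variation. Indeed, after conditioning on the other counts, this is a unit shift of a binomial. The vector $w$ is a sum of $O(|w|)$ differences of linked cells. So $T$ and $T+jw$ are at total variation distance $o(1)$ for $j<J$.

We can therefore couple $J$ datasets, each with the correct law, that share the conditioned data and w.h.p. satisfy $T^{(j)}=T^{(0)}+jw$ for $0\le j<J$. By (F1), they have the same costs $c_{ib}$ on flexible samples. We work on the event that Lemmas 2–4, (F1) and (F2) hold for all of them.

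*Stability of (LP).* Take two of the datasets and mark the second by primes, so that $T'=T+hw$ with $0<h<J$. Put $\varphi=N'^\star-N^\star-hw$. We claim that
$$|\varphi|=O(\log^2n). \tag{7}$$
By (F2), $\varphi$ is the difference between the totals contributed by the flexible samples. Also $\hat A_I\varphi=-h\hat A_Iw=O(1)$.

Put $\omega=u'-u$. Each optimal plan has zero reduced cost under its own multiplier, so
$$\sum_{i\text{ flexible}}\sum_b\big(\bar c'_{ib}P^\star_{ib}+\bar c_{ib}P'^\star_{ib}\big)=\omega^\top\varphi=O(|\lambda'-\lambda|). \tag{8}$$
By fullness, $\omega$ differs by $\Omega(|\lambda'-\lambda|)$ on some linked pair. Hence, if $\lambda'\neq\lambda$, there is a set $S$ separating that pair with
$$\min_{b\notin S}\omega_b-\max_{b\in S}\omega_b\ge2t,\qquad t=\Theta(|\lambda'-\lambda|)=o(1).$$

Suppose that $t\ge\log^2n/n$. Lemma 2(a) gives $\Omega(nt)$ unsplit samples that are sent to some $b\in S$ and have $\bar c_{ib'}\le t$ for some $b'\notin S$. These samples are flexible, and each satisfies
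$$\bar c'_{ib}\ge\omega_{b'}-\omega_b-\bar c_{ib'}\ge t .$$
Then (8) gives $nt^2=O(t)$, a contradiction.

So $|\lambda'-\lambda|=O(\log^2n/n)$. The two plans can then differ on a flexible sample only if it has two reduced costs of that order. Lemma 3 now gives (7).

*At most one dataset is lucky.* Suppose that both are lucky, with totals $N$ and $N'$. The entries of $\lambda_I$ and $\lambda'_I$ are bounded below, so (1) gives
$$|\hat A_I(N'-N)|=O(n^{-\beta-\kappa}).$$
By (1) and (F2), $N'-N\in\Lambda$. By (G3), $N'-N\in\Gamma$. Hence $v=N'-N-hw$ lies in $\Gamma$, and (7) gives $|v|=O(n^{r\beta-\kappa})$. By (6) and Lemma 4(b),
$$\frac hJ+o(1)=\xi^\top\hat A_I(N'-N)-\xi^\top\hat A_Iv=-\psi(v)+O(n^{-\kappa}).$$
This is impossible for large $n$, because $\psi(v)$ is an integer. Therefore $J\Pr(\text{lucky})\le1+o(1)$. Since $J$ is arbitrary, (iii) follows.

**Part (ii).** Compare an optimal assignment with an optimal solution of (LP). A sample on which they differ either has two reduced costs at most $t$, or contributes more than $t$ to (1). There are at most $O(nt+\log n)+n\operatorname{gap}/t$ such samples. Nearest samples within a cell are almost surely unique. Optimizing over $t$ thus gives
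$$\|\theta^{\rm int}-\theta^{\rm real}\|_1=O\big(n\sqrt{\operatorname{gap}}+\log n\big). \tag{9}$$

Put $\beta_0=1/(2r+1)$, so that $1-\beta_0=2r\beta_0$, and let $\kappa$ be small. Part (i), Lemma 3 and (9) give both upper bounds.

If $\operatorname{gap}\le n^{-1-\beta_0-3\kappa}$, then (9) bounds the distance by $n^{r\beta_0-\kappa}$. W.h.p. this is excluded by (iii) with $\beta=\beta_0$.

Finally, take $\beta=\beta_0-2\kappa$. Part (i) gives $\operatorname{gap}\le n^{-1-\beta-\kappa}$, so (iii) forces the distance to exceed $n^{r\beta-\kappa}$. Let $\kappa\downarrow0$. ∎

## C: Proofs for Section 6

### Proof of Theorem 6

A group of positive weight cannot have both bounds tight for one label. Nor can it have a tight bound for every label, since $\sum_y\rho^{\pm1}p_y\ne1$ at generic parameters. We can therefore vary its tight cells freely while keeping its weight fixed. So a connected population pattern is full.

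**Part (i).** Let $r^*$ be the right side of (3). For a type $j=(y,\pm)$, put $\gamma_j=\rho^{\pm1}p_y$ and $\mathcal D_j=\{d:j\in I_d\}\ne\mathcal D$.

The space of forms on $\Lambda_{\mathbb R}$ has a rational decomposition $V_0\oplus\bigoplus_jV_j$. Here $V_j$ has the basis $\{N_{dy}:d\in\mathcal D_j\}$. The space $V_0$ contains the span $E\cong\mathbb R^{\mathcal D}/\mathbb R\mathbf 1$ of the forms $N_d$.

Let $\iota_j:V_j\to E$ be the injection $N_{dy}\mapsto N_d$, with image $E_j$. Put $\gamma_0=1$ and $\iota_0=\mathrm{id}_{V_0}$. Define $\Phi$ to be $\gamma_j\iota_j$ on each summand. Its kernel is spanned by the tight rows, so $\dim(W|_{\mathcal N})=\operatorname{rank}\Phi|_W$.

*Lower bound.* Given $\Pi$, let $W$ be spanned by the forms $\sum_{d\in B}N_d$ and $\sum_{d\in B}N_{dy}$, for $B\in\Pi$ and $(y,\pm)\in\bigcap_{d\in B}I_d$. Then
$$\dim W=|\Pi|-1+\sum_B\Big|\bigcap_{d\in B}I_d\Big|,\qquad \operatorname{rank}\Phi|_W=|\Pi|-1 .$$
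Hence $r\ge r^*$.

*Upper bound.* Number the labels $0,\dots,|\mathcal Y|-1$. Set $p_y\propto t^{-y}$ and $\rho=t^{|\mathcal Y|}$, and let $t\to\infty$. The numbers $\gamma_j$, including $\gamma_0$, then have distinct orders of growth.

Order the summands by decreasing growth and choose an echelon basis of $W$. If a basis vector $w$ has leading component $w_j\in V_j$, then $\Phi w/\gamma_j\to\iota_jw_j$. The limits that share an index $j$ are linearly independent. Let $F'$ be the span of all the limits, and put $F=F'\cap E$. Rank cannot increase under specialization or limits. So, at the generic parameter,
$$\dim F'\le\operatorname{rank}\Phi|_W,\qquad\dim W\le\dim F'+\sum_{j\ne0}\dim(F\cap E_j).$$
It remains to show that the last sum is at most $r^*\dim F$. We may assume $F\neq0$.

Let $F_0\subset\mathbb R^{\mathcal D}$ be the preimage of $F$. It contains $\mathbf 1$. For $i=1,\dots,\dim F+1$, obtain $F_i$ from $F_{i-1}$ by setting to zero a coordinate that does not vanish identically on $F_{i-1}$. Let $B_i$ be the set of coordinates that vanish on $F_i$ but not on $F_{i-1}$. These sets partition $\mathcal D$ into $\dim F+1$ blocks.

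A vector in $F_{i-1}\setminus F_i$ is nonzero on all of $B_i$. It can thus be supported on $\mathcal D_j$ only if $B_i\subseteq\mathcal D_j$. Consequently
$$\dim(F\cap E_j)=\dim(F_0\cap\mathbb R^{\mathcal D_j})\le\#\{i:B_i\subseteq\mathcal D_j\}.$$
Summing over $j$ gives at most $\sum_i|\bigcap_{d\in B_i}I_d|\le r^*\dim F$. This proves (3).

If some $I_d$ is empty, its block contributes nothing to (3), so $r\le\max_d|I_d|$. Separating one group from the rest attains this value.

**Part (ii).** Name the labels so that $p_1<p_0$. The allowed rates of label 1 form an interval. Its lower end has type $(1,-)$, and its upper end has type $(1,+)$ or $(0,-)$. Each group has at most one tight constraint. Let $\mathcal D_-$ and $\mathcal D_+$ be the sets of groups at the two ends.

The groups cannot all be at the lower end. In that case $u^\circ$ would be positive on cells of label 1 and negative on cells of label 0. No mass would leave label 1, yet its total weight would be $p_1/\rho<p_1$. The same argument excludes the upper end.

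For irrational $\epsilon$, formula (3) now gives $r=1$ if some $I_d$ is empty. Otherwise it gives $r=2$, attained by $\Pi=\{\mathcal D_-,\mathcal D_+\}$. Theorem 5 applies in both cases.

Now let $\rho=k/l$ in lowest terms, so that $p_1$ is transcendental. The space $\mathcal N=\Lambda_{\mathbb R}\cap\ker A_I(p)$ is given by $\sum_dN_d=0$ and by $N_{d1}=h_d(p_1)N_d$ for the tight groups. Each $h_d$ is a nonconstant affine function with rational coefficients. Let $\Gamma$ consist of the vectors of $\Lambda$ annihilated by every rational form that vanishes on $\mathcal N$.

*The index of $\Gamma$.* The space $\mathcal N$ has a basis affine in $p_1$. Restriction of forms from $\Gamma_{\mathbb R}$ to $\mathcal N$ is therefore given by $\Phi=\Phi_0+p_1\Phi_1$, with $\Phi_0,\Phi_1$ rational. By the choice of $\Gamma$, their kernels meet only in zero. Hence
$$\dim W\le\operatorname{rank}\Phi_0|_W+\operatorname{rank}\Phi_1|_W\le2\operatorname{rank}\Phi|_W .$$
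So $r(I,\Gamma)\le1$. It remains to verify (G1)–(G3), which also give equality.

*The forms that vanish on $\mathcal N$.* A rational form $\sum_d(\phi_dN_d+\phi_d'N_{d1})$ vanishes on $\mathcal N$ exactly when two conditions hold. First, $\phi'_d=0$ for every group with $I_d=\emptyset$. Second, $\phi_d+\phi'_dh_d(p_1)$, read as $\phi_d$ for those groups, has the same value for all $d$.

This common value lies in $\mathbb Q+\mathbb Qp_1$ and determines the form. A rational value gives the zero form on $\Lambda$. If some $I_d$ is empty, the value is rational, so $\Gamma=\Lambda$ and we are done. Otherwise these forms span at most one dimension on $\Lambda$.

*All groups tight.* Let $N_\pm$ and $N_{\pm,y}$ denote sums over $\mathcal D_\pm$. Let $s_\pm(N)$ be the corresponding sums of the entries of $A_I(p')N$, for any label distribution $p'$. If the upper type is $(1,+)$, then
$$k^2s_--l^2s_+=\psi_0(N)-kl\,p'_1\textstyle\sum_bN_b,\qquad\psi_0=k^2N_{-,1}+l^2N_{+,1}.$$
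If it is $(0,-)$, then
$$ks_--ks_+=\psi_0(N)-l\,p'_1\textstyle\sum_bN_b,\qquad\psi_0=kN_{-,1}-kN_{+,0}+lN_+ .$$
Thus $\Gamma=\Lambda\cap\ker\psi_0$. Since $k$ and $l$ are coprime, $\psi_0(\Lambda)=\mathbb Z$.

- For (G1), take $p'=\hat p$. Since $\hat A_IN^\star=0$ and $n\hat p_1$ is an integer, $\psi_0(N^\star)$ is an integer. Choose a bounded $v_1\in\Lambda$ with $\psi_0(v_1)=\psi_0(N^\star-N^0)$, and put $z_1=N^\star-N^0-v_1$.
- For (G2), take $p'=p$. By fullness, some $g\in\Lambda_{\mathbb R}$ has $A_I(p)g>0$ and makes the left side of the identity zero. Then $g\in\Gamma_{\mathbb R}$.
- For (G3), the integer $\psi_0(v)$ is $O(|\hat A_Iv|)$ for $v\in\Lambda$.

The proof of Theorem 5 applies with $r=1$. ∎

### Proof of Proposition 7

We first choose a positive probability vector $\nu$ with $A(p)\nu\ge0$ and the required tight set $I$. Let $b_0$ be a cell whose lower bound is tight. We need some $\zeta>0$ for which
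$$\pi=\nu+\zeta\sum_{a\ne b_0}(e_a-e_{b_0})$$
is positive and has label distribution $p$.

In the first case, let the prescribed labels have total probability $s\le1/2$. Give the tight group a small weight. Set its rates to $p_y/\rho$ on those labels, and to $p_y(1-s/\rho)/(1-s)\in(p_y,\rho p_y)$ on the others. For small $\zeta$, the marginal condition determines the other group. Its rates are close to $p$, so none of its constraints is tight.

In the second case, put the two groups at opposite ends of the allowed interval. For small $\zeta$, the marginal condition determines two positive group weights.

Take $\lambda^\circ$ with support $I$, and make its entry for the lower bound of $b_0$ so large that $u^\circ_{b_0}-u^\circ_a>\ell_{ab_0}^\alpha$ for all $a\ne b_0$. Let $K_{b_0}$ be a large disc in $\mathbb R^2$. Let the other $K_a$ be unit discs at equally spaced angles around it, each centered at a point where $c_{ab_0}=u^\circ_{b_0}-u^\circ_a$.

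If the central disc is large enough, each $K_a$ with $a\ne b_0$ consists only of $R_{aa}$ and $R_{ab_0}$. Both have positive area, and $\nabla c_{ab_0}\ne0=\nabla c_{aa}$ on their intersection. On $K_{b_0}$ the unique best destination is $b_0$.

Spread mass $\nu_a$ uniformly on $R_{aa}$, mass $\zeta$ on $R_{ab_0}$, and mass $\pi_{b_0}$ on $K_{b_0}$. Assumptions A and B then hold, and every other cell is linked to $b_0$. ∎
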